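# A SHORT PROOF OF THE MOMENT BOUNDS FOR SHARED AFFINE COMPENSATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exemplar-free learner can refresh its stored class means and covariances with one affine map, fitted by ridge regression on the newest task. Anonymous (2027) bounds the resulting errors through a singular-value calculation, a semidefinite comparison, and a blockwise expansion. We give a shorter proof that needs none of these. The covariance error is the symmetric part of one cross-covariance, taken between the difference and the sum of the true and predicted features. A scalar identity controls this matrix on the fitting data, and a single matrix product gives its change on an old class. The argument recovers every conclusion of the original theorem and slightly improves both old-class bounds. We also prove the accompanying rank criterion for affine moment matching without eigenvalues.

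## 1 INTRODUCTION

In exemplar-free class-incremental learning, an old class is often remembered only through the mean and covariance of its features. Training on a new task moves those features, and the images needed to recompute the two moments are gone. Shared affine compensation estimates the movement on new images and applies the estimate to every stored class.

Anonymous (2027) supports this procedure with two theorems. The first says when some affine map matches the moments of a single class. The second, which we regard as the main theorem, concerns the map that is actually fitted. It bounds the old-class errors by the size of the drift and the discrepancy between old and new data. Its proof solves the regression explicitly, maximizes a function of the singular values, compares two matrices in the semidefinite order, and estimates a six-term expansion block by block.

We ask how much of this calculation is necessary. The covariance error is a difference of two squares, and factoring it exposes the regression residual. The normal equations describe this residual on the fitting data. Both factors are also fixed affine functions of the feature and its drift, so passing to an old class takes one matrix product.

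This note provides the following:

- A self-contained proof of the moment-accuracy theorem from the normal equations and elementary norm inequalities (Appendix B).
- Smaller old-class constants, which the same proof gives directly. The new mean bound is attained (Section 4.2).
- A proof of the moment-matching theorem by the classical Gram-matrix argument, covering all ranks at once (Appendix A).

## 2 Related Work

**Affine updates of class memory.** LDC learns a linear map between consecutive feature spaces to move class means (Gomez-Villa et al., 2024), and AdaGauss also transports covariances (Rypeść et al., 2024). The estimator studied here, ridge regression shrunk toward the identity, is used by both Zhu et al. (2026) and Anonymous (2027).

**Guarantees for drift compensation.** Rao et al. (2026) bound the error of an attention-based drift estimate under a Lipschitz assumption. Xu & Krawczyk (2026) take bounds on the moment errors as a hypothesis and deduce stability of Mahalanobis margins. For the bounds considered here, the only earlier proof we know is in Appendix B of Anonymous (2027). We keep its discrepancy measure and its starting point, the normal equations. Section 4.1 identifies the steps the two proofs share.

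**Classical ingredients.** The factor $1/(2\sqrt\lambda)$ is the usual stability constant of Tikhonov regularization (Kirsch, 2011, Chapter 2). Testing normal equations against their solution and factoring a difference of squares are standard devices. The correspondence between Gram matrices and isometries is also classical (Horn & Johnson, 2013, Chapter 7), and the explicit map in Theorem 1 is the whitening and recoloring used in CORAL (Sun et al., 2016). Our contribution is the shorter route to Theorem 2. No result from the cited works is assumed in the proofs.

## 3 Method

We fix notation, treat a single class, and then turn to the shared fitted map.

### 3.1 Setup and Notation

Let $f_{t-1},f_t:\mathcal X\to\mathbb R^d$ be consecutive feature extractors. For an input $x$, the old feature is $z=f_{t-1}(x)$ and the drift is $u=f_t(x)-z$. Inputs follow $P$ on the fitting data and $P_c$ on an old class $c$. Throughout, $z$ and $u$ have finite second moments under these distributions. In the application $P$ is empirical, but we do not require this.

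For a distribution $R$, put

$$\operatorname{Cov}_R(v,w)=\mathbb E_R\big[(v-\mathbb E_Rv)(w-\mathbb E_Rw)^\top\big],\qquad \operatorname{Cov}_R(v)=\operatorname{Cov}_R(v,v).$$

Under $P_c$, the mean and covariance of $z$ are $\mu_c^-,\Sigma_c^-$, and those of $z+u$ are $\mu_c^+,\Sigma_c^+$.

### 3.2 Matching the Moments of One Class

When the target moments are known, rank is the only obstruction to matching them.

**Theorem 1** (Affine moment matching; Anonymous, 2027)**.** *Some affine image $A_cz+b_c$ has mean $\mu_c^+$ and covariance $\Sigma_c^+$ under $P_c$ if and only if $\operatorname{rank}\Sigma_c^+\le\operatorname{rank}\Sigma_c^-$. When $\Sigma_c^-\succ0$, the choice*

$$A_c=(\Sigma_c^+)^{1/2}(\Sigma_c^-)^{-1/2},\qquad b_c=\mu_c^+-A_c\mu_c^- \tag{1}$$

*works for every target mean and every positive semidefinite target covariance.*

*Proof sketch.* A covariance is the Gram matrix of the centered coordinates, and its rank is the dimension of their span. The rank condition lets us embed the new span isometrically in the old one. The rows of $A_c$ express the embedded new coordinates in terms of the old ones. The full proof is in Appendix A. □

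### 3.3 Accuracy of the Shared Map

For $\lambda>0$, let $(W,b)$ minimize

$$\mathbb E_P\|z+u-Wz-b\|_2^2+\lambda\|W-I\|_F^2. \tag{2}$$

The quadratic part of this objective is positive definite, so there is exactly one minimizer. Set $B=W-I$ and $k=\|B\|_{\mathrm{op}}$, and take any $\varepsilon>0$ with $\mathbb E_P\|u\|_2^2\le\varepsilon^2$.

The discrepancy of class $c$ is measured through $\xi=(z^\top,u^\top/\varepsilon)^\top$:

$$m_c=\mathbb E_{P_c}\xi-\mathbb E_P\xi,\qquad \Delta_c=\operatorname{Cov}_{P_c}(\xi)-\operatorname{Cov}_P(\xi),\qquad \delta_c=\max\{\|m_c\|_2,\|\Delta_c\|_F\}.$$

The errors to be bounded are

$$E_{\mu,c}=\|\mu_c^+-W\mu_c^--b\|_2,\qquad E_{\Sigma,c}=\|\Sigma_c^+-W\Sigma_c^-W^\top\|_F.$$

**Theorem 2** (Moment accuracy)**.** *The fitted map satisfies $k\le\|B\|_F\le\varepsilon/(2\sqrt\lambda)$. On the fitting data,*

$$W\mathbb E_Pz+b=\mathbb E_P(z+u),\qquad \big\|\operatorname{Cov}_P(z+u)-W\operatorname{Cov}_P(z)W^\top\big\|_F\le\varepsilon^2+\varepsilon\sqrt\lambda. \tag{3}$$

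*With $h=\sqrt{\varepsilon^2+k^2}$, every old class satisfies*

$$E_{\mu,c}\le h\,\delta_c,\qquad E_{\Sigma,c}\le\varepsilon^2+\varepsilon\sqrt\lambda+h(2+h)\,\delta_c. \tag{4}$$

*Proof sketch.* Let $r$ and $s$ be the difference and the sum of $z+u$ and $Wz+b$. Under either distribution, the mean error is $\mathbb E r$ and the covariance error is the symmetric part of $\operatorname{Cov}(r,s)$. The normal equations control both under $P$. As affine functions of $\xi$, the vectors $r$ and $s$ have Lipschitz constants at most $h$ and $2+h$. Passing to $P_c$ therefore costs at most $h\delta_c$ for the mean and $h(2+h)\delta_c$ for the covariance. The full proof is in Appendix B. □

**Recovery of the original statement.** Equation 3 is the current-task conclusion of Theorem 2 in Anonymous (2027). The old-class conclusions of that theorem are

$$E_{\mu,c}\le(\varepsilon+k)\delta_c,\qquad E_{\Sigma,c}\le\varepsilon^2+\varepsilon\sqrt\lambda+(2\varepsilon+\varepsilon^2+2k+k^2)\delta_c.$$

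Both follow from Equation 4, because $h\le\varepsilon+k$ and $h(2+h)=2h+\varepsilon^2+k^2$. The new bounds are strictly smaller whenever $k>0$ and $\delta_c>0$.

## 4 Comparison and Examples

We first compare the two proofs of Theorem 2 and then test the constants on exactly solvable cases.

### 4.1 Comparison with the Original Proof

Table 1 lists the three stages that become simpler.

Table 1: Ingredients of the two proofs. Equation numbers in the middle column refer to Anonymous (2027).

| Stage | Original proof | This proof |
|---|---|---|
| Size of $B$ | Sample matrices, explicit inverse, singular values, and a scalar maximization (23–24) | One scalar identity (6) |
| Quadratic part of the fitting error | A second matrix expansion, the semidefinite order, and a trace bound (21–22) | The same identity (6) |
| Passage to an old class | Five block inequalities and a six-term expansion (26–29) | One product for each moment (10–11) |

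Both proofs use the normal equations and the same formula for the old-class mean error. Equation 20 of the original is the symmetric part of our Equation 8, and the trace of its Equation 21 is a centered form of the first equality in our Equation 6. The savings come from using that scalar identity a second time and from keeping the covariance error in factored form.

### 4.2 Sharpness

The examples have $d=1$. Any law of $(z,u)$ can be realized by taking $x=(z,u)$, $f_{t-1}(x)=z$, and $f_t(x)=z+u$.

**Fitting data.** Let $(z,u)=\pm(\sqrt\lambda,\varepsilon)$ with equal probabilities. Then $B=\varepsilon/(2\sqrt\lambda)$, so the bound on $k$ is attained. The covariance error is

$$(\sqrt\lambda+\varepsilon)^2-(\sqrt\lambda+\varepsilon/2)^2=\varepsilon\sqrt\lambda+\tfrac34\varepsilon^2.$$

If instead $(z,u)=\pm(0,\varepsilon)$, the error is $\varepsilon^2$. Letting $\varepsilon\to0$ in the first example and $\lambda\to0$ in the second shows that neither coefficient in $\varepsilon^2+\varepsilon\sqrt\lambda$ can be lowered.

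**Old-class mean.** Given any $P$ and $\delta\ge0$, define $P_c$ by translating the law of $\xi$ by $(\delta/h)(-B,\varepsilon)^\top$. Then $\delta_c=\delta$, and Equation 10 gives $E_{\mu,c}=h\delta$. Thus the mean bound in Equation 4 is attained.

## 5 Conclusion

The moment bounds for shared affine compensation follow from one scalar identity and one factorization. The regression never has to be solved, and the shorter argument gives smaller old-class constants.

**Limitations.** The constants improve by a factor of at most $\sqrt2$, and we do not claim that $h(2+h)$ is optimal. As in the original theorem, $\delta_c$ involves old-class drift, which an exemplar-free learner cannot observe. Theorem 1 already had a short proof, so the gain there is modest and the idea is not new.

## A Proof of Theorem 1

For any $A_c$, the offset $b_c=\mu_c^+-A_c\mu_c^-$ gives the required mean, and the covariance is $A_c\Sigma_c^-A_c^\top$. This matrix has rank at most $\operatorname{rank}\Sigma_c^-$, which proves necessity. Substitution verifies Equation 1.

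For sufficiency, let $v^-=z-\mu_c^-$ and $v^+=z+u-\mu_c^+$, and let $V^\pm\subset L^2(P_c)$ be the span of the coordinates of $v^\pm$. The equation $\Sigma_c^\pm a=0$ says that $a^\top v^\pm\in V^\pm$ is orthogonal to all of $V^\pm$, that is, $a^\top v^\pm=0$. Hence $\dim V^\pm=\operatorname{rank}\Sigma_c^\pm$.

Under the rank condition, we can send an orthonormal basis of $V^+$ to an orthonormal family in $V^-$. This defines a linear isometry $J:V^+\to V^-$. Choose $A_c$ so that $Jv_i^+=\sum_j(A_c)_{ij}v_j^-$ for each $i$. Then

$$(A_c\Sigma_c^-A_c^\top)_{ij}=\langle Jv_i^+,Jv_j^+\rangle_{L^2}=\langle v_i^+,v_j^+\rangle_{L^2}=(\Sigma_c^+)_{ij}.\qquad\square$$

## B Proof of Theorem 2

Let $p=Bz+b$ be the predicted drift. The difference and the sum of the true feature $y=z+u$ and its prediction $\hat y=Wz+b$ are

$$r=y-\hat y=u-p,\qquad s=y+\hat y=r+2(Wz+b).$$

**A scalar identity.** Differentiating Equation 2 in $b$ and $W$ gives

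$$\mathbb E_Pr=0,\qquad \mathbb E_P[rz^\top]=\lambda B. \tag{5}$$

The first equation is the mean identity in Equation 3. Together they give $\mathbb E_P\langle r,p\rangle=\lambda\|B\|_F^2$. Since $u=r+p$,

$$\varepsilon^2\ \ge\ \mathbb E_P\|r+p\|_2^2\ =\ \mathbb E_P\|r\|_2^2+2\lambda\|B\|_F^2+\mathbb E_P\|p\|_2^2\ =\ \mathbb E_P\|r-p\|_2^2+4\lambda\|B\|_F^2. \tag{6}$$

Therefore $\mathbb E_P\|r\|_2^2+2\lambda\|B\|_F^2\le\varepsilon^2$ and $k\le\|B\|_F\le\varepsilon/(2\sqrt\lambda)$.

**Covariance on the fitting data.** For $R\in\{P,P_c\}$, put $G_R=\operatorname{Cov}_R(r,s)=\operatorname{Cov}_R(y-\hat y,\,y+\hat y)$. The mixed terms cancel on symmetrizing, so

$$\big\|\operatorname{Cov}_R(y)-W\operatorname{Cov}_R(z)W^\top\big\|_F=\big\|\tfrac12(G_R+G_R^\top)\big\|_F\le\|G_R\|_F. \tag{7}$$

By Equation 5,

$$G_P=\mathbb E_P[rr^\top]+2\lambda BW^\top=\mathbb E_P[rr^\top]+2\lambda BB^\top+2\lambda B. \tag{8}$$

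Since $\|rr^\top\|_F=\|r\|_2^2$ and $\|BB^\top\|_F\le\|B\|_F^2$, the two consequences of Equation 6 give

$$\|G_P\|_F\le\big(\mathbb E_P\|r\|_2^2+2\lambda\|B\|_F^2\big)+2\lambda\|B\|_F\le\varepsilon^2+\varepsilon\sqrt\lambda. \tag{9}$$

With Equation 7, this completes the proof of Equation 3.

**Passage to an old class.** We have $r=L\xi-b$ and $s=K\xi+b$, where

$$L=\begin{bmatrix}-B&\varepsilon I\end{bmatrix},\qquad K=\begin{bmatrix}2I+B&\varepsilon I\end{bmatrix}.$$

By Cauchy–Schwarz, $\|\pm Bv+\varepsilon w\|_2\le k\|v\|_2+\varepsilon\|w\|_2\le h\|(v,w)\|_2$ for all $v,w\in\mathbb R^d$. Thus $\|L\|_{\mathrm{op}}\le h$ and $\|K\|_{\mathrm{op}}\le2+h$. Using $\mathbb E_Pr=0$ for the mean, and Equations 7 and 9 for the covariance,

$$E_{\mu,c}=\|\mathbb E_{P_c}r\|_2=\|Lm_c\|_2\le h\,\delta_c, \tag{10}$$

$$E_{\Sigma,c}\le\|G_{P_c}\|_F=\|G_P+L\Delta_cK^\top\|_F\le\varepsilon^2+\varepsilon\sqrt\lambda+h(2+h)\,\delta_c. \tag{11}$$

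The last step uses $\|L\Delta_cK^\top\|_F\le\|L\|_{\mathrm{op}}\|\Delta_c\|_F\|K\|_{\mathrm{op}}$. This proves Equation 4. □
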